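# Valuing Launches Without a Holdout: The Exact Boundary for Arbitrary Rules in Large-Scale A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that picks winners from its A/B tests wants to know what they will really earn. We determine when this can be learned, for every launch rule, from the visitor log that was used to pick them. We use no prior, normal approximation, stability condition or holdout.

Visitors are i.i.d. and fall into $N$ cells (tests, or customer segments within tests) with unknown traffic shares. Their number is independent of their records and uniform on $w\le n$ consecutive values starting at $n$. For $N\ge 8n$ and the hardest rule, the minimax probability of missing the per-visitor profit by a fixed small amount has order
$$\Gamma=\min\Big\{1,\ \frac{\sqrt N}{n},\ \frac{\log(2+N/n^2)}{w}\Big\},$$
up to a factor $\log^2(e/\Gamma)$. The upper bound holds for all $N$. With exactly $n$ visitors, every rule can be valued consistently if and only if $N=o(n^2)$. With Poisson traffic of mean $n$, the condition is $\log N=o(\sqrt n)$.

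The estimator attaining the upper bound comes from minimax duality. An explicit black-box algorithm reaches the Poisson boundary and comes within a factor $\log^2 n$ of the fixed-traffic boundary.

## 1 Introduction

Experimentation programs decide which challengers replace their champions by running an algorithm on all the test data. Basu and Berman (2024) argue that this algorithm should maximize the profit-weighted total lift $\sum_i\Pi_i\ell_i\delta_i$, and they propose a knapsack rule that does so under a cost-weighted false discovery constraint. In their application to Optimizely data the true lifts are unknown, so the objective cannot be computed. They compare methods by observed lifts and caution that the comparison may not carry over to true lifts.

This paper asks whether the true objective can be recovered. A knapsack rule is discontinuous, and each of its decisions depends on every experiment. The same holds for many rules used in practice, so we place no restriction on the rule. We also allow decisions for separate customer segments, as in the evaluation of targeting policies (Simester et al., 2020). There may then be far more decisions than visitors.

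### 1.1 The Winner's Curse in A/B Testing

Suppose $n$ visitors are spread uniformly at random over $N$ cells and every conversion rate is $1/2$. Launching the cells with a positive observed difference earns nothing. Yet the observed profit per visitor has expectation of order $\min\{1,\sqrt{N/n}\}$. Reporting observed profit therefore works for all rules only when $N=o(n)$.

Cross-validation evaluates decisions made on smaller data sets. Its guarantees for the decision actually taken require the rule to be stable. We show that consistent valuation of every rule remains possible up to $N=o(n^2)$, although most cells may then have no visitors at all.

### 1.2 Fixed and Random Traffic

Past $n^2$ cells, the answer depends on how traffic is determined. If the number of visitors is fixed, some rules cannot be valued by any estimator, even one that knows the rule completely. If it fluctuates, even by the ordinary Poisson amount, the boundary moves from polynomial in $n$ to exponential in $\sqrt n$. One formula covers both cases and the transition between them.

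The main step is an inequality for mixtures of i.i.d. sequences on $k$ symbols. At every fixed $m\ge\sqrt k$,
$$I(X_{m+1};X_{m+2}\mid X_1,\dots,X_m)\le C\,\frac{\sqrt k}{m}\log\frac{em}{\sqrt k}.$$
The classical pinning lemma controls this quantity only on average over $m$.

### 1.3 Executive Summary

In the i.i.d. model of Section 2, as $n\to\infty$:

- With exactly $n$ visitors, the per-visitor profit of every rule can be estimated consistently if and only if $N=o(n^2)$. Knowing that traffic shares are uniform does not move this boundary.
- With Poisson traffic and unknown shares, the boundary is $\log N=o(\sqrt n)$. With known shares there is no restriction on $N$.
- An algorithm that only reruns the rule is consistent if $N=o(n^2/\log^2 n)$ under fixed traffic, and if $\log N=o(\sqrt n)$ under Poisson traffic.
- With exactly $n$ visitors, every rule admits an estimator with mean squared error $O(N^{3/4}/n)$. For $N\le n$, observed profit can have mean squared error of order $N/n$.

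### 1.4 Paper Organization

Section 2 sets up the problem and states the main theorem. Section 3 proves the information inequality and describes the algorithm. Section 4 proves the upper and lower bounds and analyzes the algorithm. Section 5 reviews related work, and Section 6 concludes.

## 2 Problem Formulation

A visitor belongs to cell $i\in\{1,\dots,N\}$ with probability $\omega_i$. A fair coin assigns the visitor to the champion ($a=0$) or the challenger ($a=1$). The visitor converts ($y=1$) with probability $p_{ia}$. The record $(i,a,y)$ lies in a set $\mathcal X$ of size $k=4N$. We write $P$ for its law and $p(\cdot)$ for its mass function.

The records $X_1,X_2,\dots$ are i.i.d., and $X^m=(X_1,\dots,X_m)$. The experimenter observes the log $D=X^M$, where the traffic $M$ has a known law and is independent of the records.

A *launch rule* is any map $\delta$ from finite logs to $\{0,1\}^N$. With unit margins, the baseline profit is $\Pi_i=\omega_ip_{i0}$ and the lift is $\ell_i=p_{i1}/p_{i0}-1$. The realized profit per visitor is
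$$T=\sum_i\Pi_i\ell_i\,\delta_i(D)=\sum_i\omega_i(p_{i1}-p_{i0})\,\delta_i(D).$$
The second expression also covers $p_{i0}=0$. We study
$$R_\varepsilon=\sup_\delta\ \inf_{\widehat T}\ \sup_{\omega,\,(p_{ia})}\ \Pr\big(|\widehat T(D)-T|>\varepsilon\big).$$
The estimator may depend on the rule. When the shares are *known*, $\omega$ is held fixed in the last supremum. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1 (The Boundary).** *Let $1\le w\le n$, let $M$ be uniform on $\{n,\dots,n+w-1\}$, and let $0<\varepsilon<1/16$. Put*
$$\Gamma=\min\Big\{1,\frac{\sqrt N}{n},\frac{\log(2+N/n^2)}{w}\Big\}.$$
*With unknown shares,*
$$R_\varepsilon\le C\varepsilon^{-4}\,\Gamma\log^2(e/\Gamma)\quad\text{for all }N,\qquad R_\varepsilon\ge c\,\Gamma\quad\text{for }N\ge 8n.$$
*With known shares, the upper bound holds with $\Gamma_0=\min\{\sqrt N/n,1/w\}$ in place of $\Gamma$. So does the lower bound if the shares are uniform.*

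**Corollary 2 (Two Traffic Designs).** *Fix $0<\varepsilon<1/16$ and let $n\to\infty$.*

*(a) If $M=n$, then $R_\varepsilon\to0$ if and only if $N=o(n^2)$, both for unknown shares and for known uniform shares.*

*(b) If $M$ is Poisson with mean $n$ and the shares are unknown, then $R_\varepsilon\to0$ if and only if $\log N=o(\sqrt n)$. With known shares, $R_\varepsilon\to0$ for any $N$.*

For the upper bounds we work with a general *score* $f_D:\mathcal X\to[0,1]$ that depends arbitrarily on the log. The target is $Pf_D=\sum_zp(z)f_D(z)$. Profit is the case
$$f_D(i,a,y)=\tfrac12\{1+\delta_i(D)(2a-1)y\},\qquad T=4Pf_D-2.\tag{1}$$
General scores also cover bounded known margins and per-visitor costs. They cover the test error of any learning algorithm with a bounded loss on a sample space of $k$ points as well.

## 3 Oracle Analysis of One More Visitor

Consider an oracle who knows that $P$ was drawn from a finitely supported prior $\pi$. The prior is a proof device, which Section 4.1 removes. Here $\mathcal X$ is any set of size $k\ge2$.

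For a finite sequence $s$, put
$$F(s)=E_\pi\prod_jp(s_j),\qquad \mu(z\mid s)=F(sz)/F(s).$$
The predictive law $\mu(\cdot\mid s)$ does not depend on the order of $s$. All records below lie in the support of the drawn $P$, so all logarithms are finite. Define
$$h_m=H(X_{m+1}\mid X^m),\qquad I_m=h_m-h_{m+1}=I(X_{m+1};X_{m+2}\mid X^m)\ge0.$$
Telescoping gives the pinning bound (Montanari, 2008; Raghavendra and Tan, 2012):
$$\sum_{m\ge0}I_m\le\log k.\tag{2}$$
It leaves open that most of the sum sits at one value of $m$.

### 3.1 Hiding a Record in the Log

A copy of an existing record tells the oracle nothing. If a copy cannot be distinguished from a new record, the new record cannot tell the oracle much either. That copies are hard to detect is the sample amplification phenomenon of Axelrod et al. (2020). We need the following form.

**Lemma 3 (Hiding a Record).** *Fix $P$ and $m\ge1$.*

*(a) Append to $X^m$ a copy of a uniformly chosen entry, and shuffle. The result has a symmetric density $\Lambda$ with respect to $P^{m+1}$, and $E(\Lambda-1)^2\le2k/m^2$. For every subset $A$ of the support of $P$,*
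$$E|\Lambda-1|\le3P(A^c)+3\sqrt{|A|}/m.$$

*(b) Let $Q$ have mass function $q\le\chi p$. Append an independent draw from $Q$ to $X^{m-1}$, and shuffle. The result has a symmetric density $\Lambda'$ with respect to $P^m$, and $E(\Lambda'-1)^2\le\chi/m$.*

**Proof.** (a) Averaging over the positions of the original and its copy gives
$$\Lambda(z_1,\dots,z_{m+1})=\frac1{m(m+1)}\sum_{j\ne l}\frac{\mathbf 1\{z_j=z_l\}}{p(z_j)}.$$
Let $\Lambda_A$ retain the terms with $z_j\in A$. It is a U-statistic with mean $P(A)$. Its kernel has second moment $|A|$ and conditional mean $\mathbf 1_A(z)$ given one argument. The variance formula for U-statistics gives
$$\operatorname{Var}\Lambda_A\le4\beta/m+2|A|/m^2,\qquad\beta=P(A^c).$$
Taking $A$ to be the support proves the first bound. Since $\Lambda-\Lambda_A\ge0$ has mean $\beta$,
$$E|\Lambda-1|\le2\beta+2\sqrt{\beta/m}+\sqrt{2|A|}/m.$$
For nonempty $A$, finish with $2\sqrt{\beta/m}\le\beta+1/m$. For empty $A$ the claim is trivial.

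(b) The density is $m^{-1}\sum_jq(z_j)/p(z_j)$. Its terms are i.i.d. with mean one and second moment at most $\chi$. ∎

### 3.2 The Predictive Entropy Cannot Drop Suddenly

**Proposition 4 (No Sudden Learning).** *Write $\rho_m=\sqrt k/m$. For every finitely supported prior:*

*(a) If $\rho_m\le1$, then $I_m\le C\rho_m\log(e/\rho_m)$.*

*(b) For all $n,w\ge1$, $\ \sum_{m=n}^{n+w-1}I_m\le C\log\{2w(1+k/n^2)\}$.*

A direct use of copying loses a factor $\log k$, which is the range of the logarithmic score. That loss would blur the boundary. To avoid it, we score the oracle only on the rarest records that carry appreciable mass. Either the score then has a short range, or $P$ is concentrated on few records and copies are much harder to detect.

**Proof.** Put $\kappa=\log(ek)$. Unless conditioned, expectations and norms include the draw of $P$.

*Step 1: a first bound.* For every $j$,
$$E\frac1{k\,\mu(X_{j+1}\mid X^j)}\le1.\tag{3}$$
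By Markov's inequality, the nonnegative variable $-\log\mu(X_{j+1}\mid X^j)$ exceeds $\log k+t$ with probability at most $e^{-t}$. Hence
$$\|\log\mu(X_{j+1}\mid X^j)\|_2\le\log k+\sqrt2\le\sqrt2\,\kappa.\tag{4}$$

Fix $m\ge1$. Let $U=X_{m+1}$ and $V=X_{m+2}$, and let $\tilde U$ be a uniformly chosen entry of $X^m$. Define
$$J(u,v)=\log\frac{\mu(v\mid X^mu)}{\mu(v\mid X^m)}=\log\frac{\mu(u\mid X^mv)}{\mu(u\mid X^m)}.\tag{5}$$
Both ratios equal $F(X^muv)F(X^m)/\{F(X^mu)F(X^mv)\}$.

We have $I_m=EJ(U,V)$. Given $(X^m,\tilde U)$, the law of $V$ is still $\mu(\cdot\mid X^m)$. So $EJ(\tilde U,V)$ is minus an expected Kullback–Leibler divergence, and
$$I_m\le EJ(U,V)-EJ(\tilde U,V).\tag{6}$$
By Lemma 3(a), the right side equals $E[(1-\Lambda)\log\mu(V\mid X^{m+1})]$, where $\Lambda=\Lambda(X^{m+1})$. Cauchy–Schwarz and (4) give
$$I_m\le2\rho_m\kappa.\tag{7}$$

*Step 2: choosing the rare records.* Fix $\eta\in(0,1]$ and let $B_j=\{z:p(z)\le e^j/k\}$. Let $\lambda=\lambda(P)$ be the least positive integer with $P(B_\lambda)\ge\eta/\lambda$. Since $B_j=\mathcal X$ for $j\ge\log k$, we have $\lambda\le\kappa$. The law $Q=P(\cdot\mid B_\lambda)$ satisfies
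$$q\le\frac\lambda\eta\,p,\qquad q\le\frac{\lambda e^\lambda}{\eta k}.\tag{8}$$

Let $A$ be the support of $P$ if $\lambda=1$, and $\mathcal X\setminus B_{\lambda-1}$ otherwise. Then $|A|\le ke^{1-\lambda}$. Minimality of $\lambda$ gives $P(A^c)\le2\eta/\lambda$. By Lemma 3(a),
$$E\big(|\Lambda-1|\,\big|\,P\big)\le6\eta/\lambda+5\rho_me^{-\lambda/2}.\tag{9}$$

*Step 3: replacing $V$ by a rare record.* Given $P$, draw $\tilde V\sim Q$ independently of everything else. With $\gamma_m=2\kappa^{3/2}(\eta m)^{-1/2}$, we claim
$$|EJ(U,V)-EJ(U,\tilde V)|\le\gamma_m,\qquad|EJ(\tilde U,V)-EJ(\tilde U,\tilde V)|\le\gamma_m.\tag{10}$$

Use the second form in (5). The first difference is
$$E\log\mu(U\mid X^mV)-E\log\mu(U\mid X^m\tilde V).$$
Apply Lemma 3(b) given $P$, with $\chi=\kappa/\eta$, to the $m+1$ records $X^m\tilde V$. Cauchy–Schwarz and (4) bound the difference by $\gamma_m$.

For the second difference, exchangeability lets us take $\tilde U=X_1$. Write $X'=(X_2,\dots,X_m)$. The difference is
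$$E\log\mu(X_1\mid X_1X'V)-E\log\mu(X_1\mid X_1X'\tilde V).$$
Cauchy–Schwarz gives $F(szz)F(s)\ge F(sz)^2$, so
$$1\ge\mu(X_1\mid X_1X'V)\ge\mu(X_1\mid X'V).$$
By (4), $\log\mu(X_1\mid X_1X'V)$ therefore has $L^2$ norm at most $\sqrt2\kappa$. Applying Lemma 3(b) to the $m$ records $X'\tilde V$, given $(P,X_1)$, proves (10).

*Step 4: the range of the score.* Put
$$G_j=\log\{k\,\mu(\tilde V\mid X^j)\},\qquad g=\lambda+\log(\lambda/\eta^3).$$
The second bound in (8) gives $E(e^{G_j}\mid P)\le\lambda e^\lambda/\eta$. The first bound in (8), together with (3), gives $E[(\eta/\lambda)e^{-G_j}]\le1$. Hence $Ee^{G_j-g}$ and $Ee^{-G_j-g}$ are both at most $\eta^2$.

The excess $W_j=(|G_j|-g)_+$ thus satisfies $\Pr(W_j>t)\le2\eta^2e^{-t}$ for $t>0$. We record
$$\|W_j\|_2\le2\eta,\qquad g\le2\lambda+3\log(1/\eta)\le3\lambda\log(e/\eta).\tag{11}$$

By (6), (10) and Lemma 3(a),
$$I_m\le EJ(U,\tilde V)-EJ(\tilde U,\tilde V)+2\gamma_m=E[(1-\Lambda)G_{m+1}]+2\gamma_m.$$
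Bound $|G_{m+1}|$ by $g+W_{m+1}$. The variable $g$ depends only on $P$, so (9) handles the first part. Cauchy–Schwarz handles the second. This yields
$$I_m\le\log(e/\eta)\big\{18\eta+15\rho_mE(\lambda e^{-\lambda/2})\big\}+3\rho_m\eta+2\gamma_m.\tag{12}$$

The first inequality in (10) also gives $I_m\le EG_{m+1}-EG_m+\gamma_m$. Since $Q$ does not depend on $m$, this telescopes. By (11),
$$\sum_{m=n}^{n+w-1}I_m\le4E\lambda+6\log(1/\eta)+4+w\gamma_n.\tag{13}$$

*Step 5: proof of (a).* Here $\kappa\le1+2\log m$. If $\rho_m<m^{-1/4}$, then $\kappa\le1+8\log(1/\rho_m)$, and (7) suffices. Otherwise take $\eta=\rho_m$ in (12). We have $\lambda e^{-\lambda/2}\le1$ and
$$\gamma_m\le2\kappa^{3/2}m^{-3/8}\le Cm^{-1/4}\le C\rho_m.$$
This proves (a).

*Step 6: proof of (b).* Adding unused symbols if necessary, assume $k\ge n^2$. Put $\rho=\rho_n\ge1$ and $\eta=1/(2w\rho)$. It suffices to bound the sum by $C\log(1/\eta)$.

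If $1/\eta\ge n^{1/4}$, then $\log k=2\log n+2\log\rho\le10\log(1/\eta)$, and (2) suffices. Otherwise $k\le n^{5/2}$ and
$$w\gamma_n\le2\kappa^{3/2}\eta^{-3/2}n^{-1/2}\le2\kappa^{3/2}n^{-1/8}\le C.$$

Let $Z=\mathbf 1\{\lambda(P)>4\log(1/\eta)\}$. The chain rule gives
$$I_m\le I(X_{m+1};Z\mid X^m)+I(X_{m+1};X_{m+2}\mid X^m,Z).$$
The first terms sum to at most $H(Z)\le\log2$. So it is enough to treat the two priors obtained by conditioning on $Z$.

For $Z=0$, use (13). For $Z=1$, we have $\lambda e^{-\lambda/2}\le2e^{-\lambda/4}\le2\eta$. Then (12) gives
$$I_m\le C\rho\eta\log(e/\eta)+2\gamma_n\qquad(m\ge n).$$
Summing over $w$ values of $m$ and using $w\rho\eta=1/2$ completes the proof. ∎

### 3.3 The Proposed Replay Algorithm

Copying also suggests an explicit procedure. We repeatedly withdraw a few records, rerun the rule, and score its new decision on the withdrawn records. An online learner then works back along this chain to the decision actually taken. The update is exponentiated gradient (Kivinen and Warmuth, 1997), applied to a distribution over records as in Hardt and Rothblum (2010).

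> **Replay Algorithm** (batch size $b$, depth limit $K$)
>
> **Step 1.** Draw a depth $d$ uniformly from $\{0,\dots,K-1\}$. Set $D_0=D$.
>
> **Step 2.** For $j=1,\dots,d$, form $D_j$ by withdrawing the last $b$ records of $D_{j-1}$. In the *refill* version, then append a copy of a uniformly chosen current record and shuffle, $b$ times over.
>
> **Step 3.** Rerun the rule to obtain $f_j=f_{D_j}$. Let $\bar f_j$ be its average on the records withdrawn at stage $j$. If fewer than $b$ were available, withdraw them all and set $\bar f_j=0$.
>
> **Step 4.** Let $\widehat P_d$ be uniform on $\mathcal X$. For $j=d,\dots,1$, set
> $$\widehat P_{j-1}(z)\propto\widehat P_j(z)\exp\{4(\bar f_j-\widehat P_jf_j)f_j(z)\}.$$
> Report $\widehat P_0f_D$, and convert it to profit by (1).

## 4 Statistical Guarantees

### 4.1 From the Oracle to an Estimator

**Proposition 5 (Validity).** *Let $\mathcal P$ be a set of laws on $\mathcal X$. Suppose $EI_{M+j}\le\bar I$ for all $j\ge0$ and all finitely supported priors on $\mathcal P$. For every score, every $\varepsilon>0$ and every integer $r\ge1$, there is an estimator $\hat t$ with*
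$$\sup_{P\in\mathcal P}\Pr\big(|\hat t(D)-Pf_D|>\varepsilon\big)\le4\varepsilon^{-2}\big(r\bar I+16e^{-r\varepsilon^2/8}\big).$$

**Proof.** We use the minimax theorem of Fan (1953) in this form. If $\psi(a,b)$ is continuous and convex in $a$ on a compact convex set, and affine in $b$ on a convex set, then $\min_a\sup_b\psi=\sup_b\min_a\psi$.

There are countably many logs, so the $[0,1]$-valued estimators form a compact convex set in the product topology. The Bayes risk under the convex loss $\phi(x)=(|x|-\varepsilon/2)_+^2$ is continuous on this set and affine in the prior. It therefore suffices to bound the Bayes risk for each finitely supported prior.

Condition on $M=m$ and write $f=f_{X^m}$. Put
$$t_j=E(Pf\mid X^{m+j})=\sum_zf(z)\,\mu(z\mid X^{m+j}).$$
The oracle reports $t_0$. By Pinsker's inequality,
$$2E(t_r-t_0)^2\le h_m-h_{m+r}=\sum_{j<r}I_{m+j}.$$

Let $\bar f$ be the average of $f$ on $X_{m+1},\dots,X_{m+r}$, and let $\xi=(|\bar f-Pf|-\varepsilon/4)_+\le1$. Hoeffding's inequality gives $E\xi^2\le2e^{-r\varepsilon^2/8}$. Since $\bar f$ is a function of $X^{m+r}$,
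$$|Pf-t_r|\le|Pf-\bar f|+|\bar f-t_r|\le\varepsilon/2+\xi+E(\xi\mid X^{m+r}).$$
It follows that $E\phi(t_0-Pf)\le2E(t_r-t_0)^2+8E\xi^2$.

Averaging over $M$ bounds the Bayes risk by $r\bar I+16e^{-r\varepsilon^2/8}$. Finally, $\phi(x)\ge\varepsilon^2/4$ whenever $|x|>\varepsilon$. ∎

**Proof of the upper bounds in Theorem 1.** The claim is trivial if $\Gamma>1/2$. Otherwise there are two cases.

- If $\Gamma=\sqrt N/n$, then $\rho_m\le2\Gamma\le1$ for all $m\ge n$. We use Proposition 4(a).
- If $\Gamma=\log(2+N/n^2)/w$, then $1/w\le2\Gamma\le1$. We use Proposition 4(b) on the window starting at $n+j$.

The function $x\log(e/x)$ increases on $(0,1]$, so both cases allow $\bar I=C\Gamma\log(e/\Gamma)$. Apply Proposition 5 to the score (1), with tolerance $\varepsilon/4$ and $r=\lceil128\varepsilon^{-2}\log(e/\Gamma)\rceil$.

With known shares, the cell and arm of a new visitor are independent of the past under every prior. Thus $h_m$ is a constant plus the conditional entropy of one binary outcome, and
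$$\sum_mI_m\le\log2.\tag{14}$$
This gives $EI_{M+j}\le1/w$. Together with Proposition 4(a), it proves the bound with $\Gamma_0$. ∎

### 4.2 Optimality

We construct rules that detect when the log leaves exactly two explanations, and then commit to one of them.

**Proof of the lower bounds in Theorem 1.** Fix an integer $S\ge4n$ and distinct positive integers $t_1,\dots,t_L$, to be chosen below. For each $l$, draw a codebook of $2^{t_l}$ independent uniform words in $\{0,1\}^S$. Given the codebooks, the prior picks a uniform entry $c_l$ from each, independently.

We use two encodings.

- *Unknown shares.* Suppose $N\ge S2^L$. Label that many cells by $(s,v)\in\{1,\dots,S\}\times\{0,1\}^L$. Give share $1/S$ to each cell $(s,(c_1(s),\dots,c_L(s)))$ and share zero to the rest. Set $p_{i0}=1/4$ and $p_{i1}=3/4$ everywhere.
- *Known uniform shares.* Take $L=1$ and $S=N$, and set $p_{sa}=\mathbf 1\{a=c_1(s)\}$.

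In either case, a record reveals a uniform position $s$ and the bits $c_l(s)$, and nothing else about the words. Let $\Delta$ be the number of distinct positions in the log. Then $\Delta\le2n\le S/2$.

*The rule.* It launches nothing unless $\Delta=t_l$ for some $l$ and exactly two entries of codebook $l$ fit the log. In that event, call their words $g$ and $g'$, in codebook order. In the first encoding the rule launches the cells with $v_l=g(s)$. In the second it launches the cells with $g(s)=1$.

*Two explanations remain with constant probability.* Condition on the positions, with $\Delta=t_l$. Each of the $2^\Delta-1$ false entries fits independently with probability $2^{-\Delta}$. Exactly one fits with probability
$$(1-2^{-\Delta})^{2^\Delta-1}\ge e^{-1}.$$
On this event, $g$ and $g'$ are independent and uniform on the $S-\Delta\ge S/2$ unobserved positions.

*They imply different profits.* In the first encoding, the profits under $c_l=g$ and $c_l=g'$ differ by
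$$\#\{s:g(s)\ne g'(s)\}/(2S).$$
This is at least $1/8$ with probability at least $1/2$. In the second encoding they differ by
$$2\,\#\{s:g(s)=1,\ g'(s)=0\}/S.$$
The fraction of unobserved positions counted here has mean $1/4$, so it is at least $1/8$ with probability at least $1/7$. The profit gap is then again at least $1/8$.

Given the codebooks and the log, the two entries are equally likely to be the truth. No estimate is within $\varepsilon<1/16$ of both profits. Averaged over codebooks, the Bayes failure probability is therefore at least
$$\frac1{14e}\Pr\big(\Delta\in\{t_1,\dots,t_L\}\big).\tag{15}$$
Some fixed choice of codebooks does at least this badly, so (15) is a lower bound on $R_\varepsilon$. It remains to choose the parameters.

*Unknown shares and $N\ge16n^2$.* Take
$$S=8n^2,\qquad L=\min\{w,\lfloor\log_2(N/S)\rfloor\},\qquad t_l=n+l-1.$$
Given $M$, all positions are distinct with probability at least $1-M^2/(2S)\ge3/4$. The probability in (15) is thus at least $3L/(4w)\ge c\Gamma$.

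*The remaining cases.* Take $L=1$. For unknown shares with $8n\le N<16n^2$, take $S=\lfloor N/2\rfloor$. For known uniform shares, $S=N$.

Given $M$, deleting one visitor lowers $\Delta$ by exactly one unless that visitor's position is repeated, in which case $\Delta$ is unchanged. The Efron–Stein inequality gives $\operatorname{Var}(\Delta\mid M)\le M^2/S$. Also, $E(\Delta\mid M=m)$ is 1-Lipschitz in $m$. Hence
$$\operatorname{Var}\Delta\le\sigma^2:=4n^2/S+w^2.$$
By Chebyshev's inequality, at most $4\sigma+1$ integers carry mass at least $3/4$. Let $t_1$ be a mode of $\Delta$. Then
$$\Pr(\Delta=t_1)\ge\frac{3}{4(4\sigma+1)}\ge c\,\Gamma_0.$$
Since $\Gamma_0\ge\Gamma/\log18$ when $N<16n^2$, this finishes both cases. ∎

**Proof of Corollary 2.** Part (a) is Theorem 1 with $w=1$. The condition $N\ge8n$ holds eventually along any subsequence on which $N/n^2$ stays away from zero.

For (b), Poisson probabilities are at most $n^{-1/2}$. By (2) and (14), Proposition 5 applies with $\bar I=\log(4N)/\sqrt n$ for unknown shares and $\bar I=1/\sqrt n$ for known shares. Letting $r\to\infty$ slowly proves sufficiency.

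For necessity, take $w=\lfloor\sqrt n\rfloor$. Each value in $\{n,\dots,n+w-1\}$ has Poisson probability at least $c/w$. The Poisson risk is therefore at least a constant times the risk in Theorem 1. The latter stays away from zero whenever $\log N/\sqrt n$ does. ∎

### 4.3 Properties of the Replay Algorithm

**Proposition 6 (Black-Box Validity).** *Without refill, suppose $M$ has a unimodal law and put $\tau=\max_m\Pr(M=m)$. With refill, suppose $M\ge n\ge2b$ and put $\tau=\sqrt{2k}/n$. For every score and every $P$,*
$$E(\widehat P_0f_D-Pf_D)^2\le\frac{\log k}{2K}+\frac1{4b}+2Kb\tau.$$

**Proof.** One stage of Step 2 moves the law of a real log by at most $b\tau$ in total variation. Without refill, this holds because a unimodal law is at distance $\tau$ from its unit shift. With refill, Lemma 3(a) charges at most $\sqrt{2k}/(2m)\le\tau$ for each copy, since the current length satisfies $m\ge n/2$. By contraction and the triangle inequality, $D_j$ is within $jb\tau$ of $D$.

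Put $\xi_j=\bar f_j-Pf_j$. If a stage starts from a real log with at least $b$ records, the withdrawn records are i.i.d. from $P$ and independent of its output. Also $\Pr(M<b)\le b\tau$ and $|\xi_j|\le1$. Therefore
$$E\xi_j^2\le1/(4b)+jb\tau.$$

Now run the procedure with depth $K$, and let $e_j=Pf_j-\widehat P_jf_j$. The coefficient in the update is $\theta_j=4(e_j+\xi_j)$. Hoeffding's lemma gives
$$\mathrm{KL}(P\|\widehat P_{j-1})-\mathrm{KL}(P\|\widehat P_j)\le-\theta_je_j+\theta_j^2/8=2(\xi_j^2-e_j^2).$$
Since $\mathrm{KL}(P\|\widehat P_K)\le\log k$, summing yields
$$\sum_{j=1}^Ke_j^2\le\tfrac12\log k+\sum_{j=1}^K\xi_j^2.$$

The variable $e_j$ is exactly the error of the depth-$(K-j)$ procedure applied to $D_j$. Applied to $D$ instead, that procedure has mean squared error at most $Ee_j^2+jb\tau$. Averaging over $j=1,\dots,K$ proves the claim. ∎

Suppose $\tau\log k\to0$. Then the choices $b=\lceil(\tau\log k)^{-1/3}\rceil$ and $K=\lceil b\log k\rceil$ give mean squared error $O\{(\tau\log k)^{1/3}\}$. With fixed traffic, the refill version is therefore consistent if $N=o(n^2/\log^2n)$. With Poisson traffic, the version without refill is consistent if $\log N=o(\sqrt n)$.

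### 4.4 Programs with Many Visitors per Test

When $N\ll n$, a fixed tolerance is easy to meet. The relevant scale is then the winner's curse, $\sqrt{N/n}$. Copying improves on this scale too.

**Proposition 7 (Coarse Cells).** *If $M\ge n$, every launch rule admits an estimator with $\sup_PE(\widehat T-T)^2\le CN^{3/4}/n$.*

**Proof.** By the minimax theorem with squared loss, it suffices to bound $E\operatorname{Var}(Pf\mid X^m)$ for $m\ge n$ and $f=f_{X^m}$. Let $\mu=E(p\mid X^m)$ and $\mu'=E(p\mid X^{m+1})$, viewed as Euclidean vectors.

The posterior mean $\mu$ is at least as accurate as $\mu(\cdot\mid X^m\tilde U)$. By Lemma 3(a), $E|p-\mu|^2\le E[\Lambda|p-\mu'|^2]$. Thus
$$E|\mu'-\mu|^2=E|p-\mu|^2-E|p-\mu'|^2\le\frac{\sqrt{2k}}m\big(E|p-\mu'|^4\big)^{1/2}.$$
The empirical mass function $\hat p$ of $X^{m+1}$ is an average of i.i.d. unit vectors given $P$, so $E|\hat p-p|^4\le C/m^2$. Conditional Jensen gives $E|p-\mu'|^4\le16E|p-\hat p|^4$. Hence $E|\mu'-\mu|^2\le C\sqrt k/m^2$.

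Finally,
$$\operatorname{Var}(Pf\mid X^m)=\operatorname{Cov}\big(Pf,f(X_{m+1})\mid X^m\big)=\operatorname{Cov}\big(\langle f,\mu'-\mu\rangle,f(X_{m+1})\mid X^m\big).$$
Since $|f|^2\le k$, the expectation is at most $(kE|\mu'-\mu|^2)^{1/2}\le Ck^{3/4}/m$. ∎

## 5 Additional Related Work

Andrews et al. (2024) develop inference on selected winners. Berman et al. (2026) study when and how to correct selection bias in experiments, and Bastani et al. (2026) examine its consequences for data-driven decisions. For Gaussian summaries, Chen et al. (2025) estimate the expected welfare of separable threshold rules at nearly parametric rates. Oliveira et al. (2021) allow an arbitrary procedure, but their estimator is unbiased for its expected risk at an inflated noise level. Our target is the value of the decision actually taken on the raw records.

The closest questions come from learning theory. Devroye and Wagner (1979) and Kearns and Ron (1999) estimate the error of a fitted model under stability conditions. Gastpar et al. (2024) formalize estimability and prove impossibility results in overparameterized settings, including for linear functions over finite fields. Our lower bound shares with their linear examples the idea of placing the sample size where only a few hypotheses survive. Feldman et al. (2026) give a general framework for estimating the probability of a data-dependent event, and our question is of that type. Luo and Barber (2024) prove limits on black-box tests for a different target, the average performance of an algorithm.

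To our knowledge, the sufficiency of $k=o(n^2)$ for every algorithm, the joint boundary in $(N,n,w)$, and Proposition 4 are new. The scale $n/\sqrt k$ for enlarging a discrete sample is due to Axelrod et al. (2020). Averaging over the sample size, as in (2), is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 6 Discussion

In the i.i.d. model, three numbers decide whether every launch rule can be valued from its own data: the number of cells, the amount of traffic, and the variability of that traffic. Theorem 1 locates the consistency boundary exactly. For $N\ge8n$ it also gives the failure probability up to a logarithmic factor.

The results have limits. The rule must be specified on logs other than the observed one. Under random traffic the guarantees average over $M$, and they do not cover stopping that depends on outcomes. The lower bounds concern constructed rules, so a particular rule such as Ranking by Lifts may be much easier to value. We estimate profit and make no claim about the realized false discovery proportion.

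Three questions remain open. The first is whether a black-box algorithm can reach the whole range $N=o(n^2)$, where our estimator is only known through duality. The second is the best exponent in Proposition 7. The third is the boundary when many tests each have their own fixed sample size.

## References

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139, 305–358.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Bastani, H., Bastani, O., and McLaughlin, B. (2026). Winner's curse drives false promises in data-driven decisions. arXiv:2602.08892.

Basu, P., and Berman, R. (2024). Ranking by lifts: A cost-benefit approach to large-scale A/B tests. arXiv:2407.01036.

Berman, R., Zhang, W. W., and Zhao, H. (2026). Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

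Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Devroye, L., and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25, 202–207.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Feldman, V., Kale, S., Raman, V., Talwar, K., and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.

Hardt, M., and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Kearns, M., and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11, 1427–1453.

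Kivinen, J., and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132, 1–63.

Luo, Y., and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Simester, D., Timoshenko, A., and Zoumpoulis, S. (2020). Efficiently evaluating targeting policies: Improving on champion vs. challenger experiments. *Management Science* 66, 3412–3424.
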